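# Optimal Rate of Kernel Regression in Large Dimensions under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For inner-product kernels on $\mathbb S^d$ with positive Taylor coefficients, $n\asymp d^\gamma$ samples and uniformly distributed inputs, the minimax risk over the unit RKHS ball is known to have order $r_n=d^{-\min\{\gamma-p,\,p+1\}}$, where $p=\lfloor\gamma/2\rfloor$. We remove the assumption of uniform inputs. Let $w\in[0,\sqrt2]$ be the Wasserstein distance from the design to the uniform law. We prove that $r_n$ is a minimax lower bound for every design with $w$ bounded away from $\sqrt2$. We also give one estimator, with no tuning parameter, whose risk is $O(r_n+w/\sqrt n)$ for every design. This is the exact minimax order over Wasserstein balls of every radius. The results extend to nonsmooth kernels with missing spectral blocks, such as the ReLU neural tangent kernel. For normalized log-concave designs of high effective rank, we compute the minimax rate from the covariance alone. Finally, early-stopped gradient flow can miss the optimal rate by a power of $d$, even after a vanishing perturbation of the uniform design.

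**Keywords:** kernel regression · high-dimensional statistics · minimax rates · optimal transport

## 1 Introduction

Let $(x_i,y_i)$, $i\le n$, be independent observations with $x_i\in\mathbb S^d$ and regression function $f_\star$. The law $\rho$ of $x_i$ is called the *design*, and an estimator $\hat f$ is judged by its excess risk $\|\hat f-f_\star\|^2_{L^2(\rho)}$. Wide neural networks motivate the case where $f_\star$ lies in the reproducing kernel Hilbert space (RKHS) of an inner-product kernel and $n\asymp d^\gamma$.

Lu, Zhang, Li, Xu and Lin [1] found the minimax exponent of this problem for the uniform design. They showed that early-stopped gradient flow attains it, and that it displays multiple descent and periodic plateaus as $\gamma$ varies. Their proofs use spherical harmonics, which in general no longer diagonalize the kernel once the design changes. They left other designs, and kernels with missing spectral blocks, as open problems.

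In fixed dimension one usually assumes that the design has a density bounded above and below. In large dimensions this is very restrictive, since a mild anisotropy already changes the density by a factor exponential in $d$. In this paper we allow $\rho$ to be any probability measure on the sphere.

### 1.1 Related works

For the uniform design, the block structure of the spectrum was exploited in [2]. The rates of [1] were extended to source conditions in [3, 4], the exact minimax constant was found in [5], and the learning curves of spectral algorithms were described in [6]. We claim no new rate for the uniform design.

Known extensions need explicit spectral structure. The rate $r_n$ was recovered in [7] for product kernels under product measures. The general-domain results of [6] assume spectral scaling and hypercontractivity. For anisotropic Gaussian inputs, [8, 9] showed that the kernel eigenvalues behave like products of covariance eigenvalues, and analyzed ridge regression. Our Theorem 4.5 extends that product rule, for counting functions, to log-concave inputs.

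Minimax risks over ellipsoids are classically expressed through eigenvalues [10], and [11] gives a general formula for random designs. The difficulty here is to evaluate such expressions when the spectrum is unknown. Our estimator is a constrained form of kernel principal component regression [12]. The advantage of principal component regression over other spectral filters in linear regression is the subject of [13].

### 1.2 Our contribution

*A lower bound for every high-dimensional design.* The lower bound of [1] holds as soon as a fixed fraction of the design is spread over exponentially many small balls (Theorem 3.1 and Proposition 3.2). No density, symmetry or concentration is needed.

*The exact cost of leaving the uniform design.* The minimax rate over designs within Wasserstein distance $\omega$ of the uniform law is $r_n+\omega/\sqrt n$ (Theorems 3.3 and 3.4). The bounds match up to constants for all $\gamma$ and all $\omega$.

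*Log-concave designs.* Theorem 3.6 gives the rate of each such design in terms of its covariance. Power-law anisotropy tilts the plateaus.

*The limits of early stopping.* The change of estimator is needed. Gradient flow and ridge regression can be polynomially suboptimal under oracle tuning (Theorem 5.2).

### 1.3 Notations

Put $D=d+1$, and let $\tau$ be the uniform law on $\mathbb S^d\subset\mathbb R^D$. The Euclidean norm of a vector or tensor is $|\cdot|$. The empirical measure of the inputs is $\hat\rho$, and $\|\cdot\|_n$ is the norm of $L^2(\hat\rho)$.

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They depend on the kernel profile, on $\sigma,\gamma,c_1,c_2$ below, and on parameters declared fixed. They never depend on $d$, $n$, $\rho$ or $f_\star$. "For large $d$" means $d\ge C$.

For a positive trace-class operator $A$, let $\lambda_j(A)$ be its $j$th largest eigenvalue and $N(A,\lambda)=\#\{j:\lambda_j(A)>\lambda\}$. This count is monotone in $A$, and
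$$N(A+B,\lambda+\mu)\le N(A,\lambda)+N(B,\mu),\qquad N(A,\lambda)\le \operatorname{tr}A/\lambda .\tag{1}$$

## 2 Preliminaries

We observe $y_i=f_\star(x_i)+\epsilon_i$, where the $x_i\sim\rho$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent and $\sigma>0$ is fixed. Two assumptions hold throughout.

**Assumption 1.** $c_1d^\gamma\le n\le c_2d^\gamma$ for fixed $c_1,c_2,\gamma>0$. We write $p=\lfloor\gamma/2\rfloor$.

**Assumption 2.** $K(x,x')=\sum_{k\ge0}a_k\langle x,x'\rangle^k$, with fixed $a_k\ge0$ and $\kappa=\sum_ka_k<\infty$. The coefficients $a_0$, $a_1$ and infinitely many others are positive.

We call the kernel *complete* if every $a_k$ is positive. The kernels of [1] are complete and smooth. The two-layer ReLU neural tangent kernel is neither, but it satisfies Assumption 2.

Let $\mathcal H$ be the RKHS of $K$ and $\mathcal B$ its unit ball. The minimax risk for a known design is
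$$\mathcal M_n(\rho)=\inf_{\tilde f}\sup_{f_\star\in\mathcal B}\mathbb E\|\tilde f-f_\star\|_{L^2(\rho)}^2 .$$

Let $L_\rho$ and $L_{k,\rho}$ be the integral operators on $L^2(\rho)$ with kernels $K$ and $\langle x,x'\rangle^k$. They have the same nonzero eigenvalues as, respectively,
$$T=\mathbb E\,K_x\otimes K_x\ \text{ on }\mathcal H,\qquad T_{k,\rho}=\mathbb E\,x^{\otimes k}(x^{\otimes k})^\top ,$$
where $K_x=K(x,\cdot)$. We write $N_\rho(\lambda)=N(L_\rho,\lambda)$, $L_{<\ell,\rho}=\sum_{k<\ell}a_kL_{k,\rho}$ and $L_{\ge\ell,\rho}=L_\rho-L_{<\ell,\rho}$.

**Lemma 2.1** (Funk–Hecke formula; see the supplement of [1]). Fix $k$. If $j\le k$ and $k-j$ is even, then $L_{k,\tau}$ acts on the spherical harmonics of degree $j$, a space of dimension $\asymp d^j$, as the scalar
$$\frac{k!\,\Gamma(D/2)}{2^k\,((k-j)/2)!\,\Gamma((D+k+j)/2)}\asymp d^{-(k+j)/2}.$$
It vanishes on the other degrees. In particular $\|L_{k,\tau}\|\lesssim d^{-k/2}$.

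Let $\mathcal I=\{(k,j):a_k>0,\ 0\le j\le k,\ k-j\text{ even}\}$, and define
$$r_n=\max_{(k,j)\in\mathcal I}\min\{d^{-(k+j)/2},\,d^{\,j-\gamma}\}.\tag{2}$$
The pair $(0,0)$ gives $r_n\gtrsim1/n$, and a maximizing pair can be chosen independently of $d$. For complete kernels, (2) is the rate of [1]:
$$r_n=d^{-\min\{\gamma-p,\,p+1\}}\asymp n^{-1/2}d^{-\operatorname{dist}(\gamma,2\mathbb Z)/2}.\tag{3}$$

Finally, let $W_2(\rho,\nu)^2$ be the minimum of $\mathbb E|x-v|^2$ over couplings of $x\sim\rho$ and $v\sim\nu$. Set $w(\rho)=W_2(\rho,\tau)$, so that
$$w(\rho)^2=2-2\max\mathbb E\langle x,v\rangle\in[0,2].$$

## 3 Main results: optimality under arbitrary designs

We begin with the lower bound.

**Theorem 3.1.** Fix $\delta\in(0,1]$. For large $d$, every design with $w(\rho)^2\le2-2\delta$ satisfies $\mathcal M_n(\rho)\ge c\,r_n$.

Some hypothesis is needed, because a point mass has $w^2=2$ and risk of order $1/n$. The next result identifies the hypothesis geometrically. Call $\rho$ *$\eta$-spread* if $\rho\ge\eta\rho'$ for a probability measure $\rho'$ that gives mass at most $e^{-\eta d}$ to every ball of radius $\eta$ centered on the sphere.

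**Proposition 3.2.** For each $\eta\in(0,1)$ there is $\delta>0$ such that, for large $d$, every $\eta$-spread design has $w(\rho)^2\le2-2\delta$. Conversely, for fixed $\delta\in(0,1]$ and large $d$, this inequality implies that $\rho$ is $(\delta^2/64)$-spread.

Examples are the normalized hypercube, any design with density at most $e^{Cd}$ with respect to $\tau$, and any mixture giving a fixed weight to one of these. Up to constants, the uniform design is therefore the easiest of all spread designs.

We now define the estimator. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat T=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. The nonzero ones are those of the kernel matrix divided by $n$. Set
$$\hat m=\#\{j:\hat\lambda_j\ge j/n\},\qquad \hat f=\operatorname*{argmin}_{f\in\mathcal B\cap\hat V}\ \sum_{i=1}^n(y_i-f(x_i))^2,\tag{4}$$
where $\hat V$ is spanned by the first $\hat m$ eigenvectors of $\hat T$, with ties broken by a fixed rule. This is ridge regression on $\hat m$ kernel principal components. It uses none of $\rho$, $\gamma$ and $\sigma$.

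**Theorem 3.3.** For large $d$, every design $\rho$, every $f_\star\in\mathcal B$ and every $u\ge1$,
$$\|\hat f-f_\star\|^2_{L^2(\rho)}\le C\Big(r_n+\frac{w(\rho)}{\sqrt n}+\frac un\Big)$$
with probability at least $1-5e^{-u}$. Consequently $\mathbb E\|\hat f-f_\star\|_{L^2(\rho)}^2\le C(r_n+w(\rho)/\sqrt n)$.

At $\rho=\tau$, this bound has neither the logarithmic factor nor the fixed failure probability of the upper bound in [1]. Its second term cannot be improved.

**Theorem 3.4.** For $\omega\in[0,\sqrt2]$, let $\mathcal D(\omega)$ be either $\{\rho:w(\rho)\le\omega\}$ or $\{\rho:\mathrm{KL}(\rho\|\tau)\le d\omega^2\}$. For large $d$, uniformly in $\omega$,
$$\sup_{\rho\in\mathcal D(\omega)}\mathcal M_n(\rho)\ \asymp\ \inf_{\tilde f}\sup_{\rho\in\mathcal D(\omega)}\sup_{f_\star\in\mathcal B}\mathbb E\|\tilde f-f_\star\|_{L^2(\rho)}^2\ \asymp\ r_n+\frac{\omega}{\sqrt n}.$$

**Remark 3.5.** For a complete kernel, these theorems and (3) have three consequences.

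1. At even $\gamma$, the minimax rate is $n^{-1/2}$ for every spread design.
2. The rate $r_n$ holds throughout $\mathcal D(\omega)$ if and only if $\omega\lesssim d^{-\operatorname{dist}(\gamma,2\mathbb Z)/2}$.
3. For $\omega=d^{-b/2}$, the minimax exponent over $\mathcal D(\omega)$ is $\min\{\gamma-p,\ p+1,\ (\gamma+b)/2\}$. The plateaus have length $\min\{b,1\}$.

An individual design far from $\tau$ can be easier than the worst case. For the following large class we determine the rate design by design.

**Assumption 3.** The kernel is complete, and $\rho$ is the law of $V/|V|$ for a centered log-concave vector $V\in\mathbb R^D$. The covariance $\Sigma$ of $V$ has eigenvalues $s_1\ge\dots\ge s_D>0$ with $\sum_is_i=1$ and $s_1\le d^{-\theta}$, for a fixed $\theta>0$.

Write $s^\alpha=\prod_is_i^{\alpha_i}$ and $N_\Sigma(\lambda)=\#\{\alpha\in\mathbb Z_{\ge0}^D:s^\alpha>\lambda\}$.

**Theorem 3.6.** Under Assumption 3, for large $d$,
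$$\mathcal M_n(\rho)\asymp\inf_{\lambda>0}\{\lambda+N_\Sigma(\lambda)/n\},$$
and the risk of (4) is at most $C(\mathcal M_n(\rho)+\log n/n)$. In particular:

(i) If $s_1\le A/d$ for a fixed $A$, then $\mathcal M_n(\rho)\asymp r_n$.

(ii) If $s_i\propto i^{-\beta}$ for a fixed $\beta\in(0,1)$, then $\mathcal M_n(\rho)=d^{-\zeta_\beta+o(1)}$, where
$$\zeta_\beta=\min\Big\{\gamma-p,\ \ p+1-\frac{\beta}{1+\beta}(2p+2-\gamma)\Big\}.$$

## 4 Bounds for high-dimensional kernel regression with general designs

This section reduces the statistical problem to counting eigenvalues, and then does the counting without eigenfunctions.

**Definition 4.1.** The *truncation complexity* of a design is $\Delta_n(\rho)=\inf_{\lambda>0}\{\lambda+N_\rho(\lambda)/n\}$.

Since $N_\rho$ is nonincreasing,
$$\Delta_n(\rho)\ge\min\{\lambda,\,N_\rho(\lambda)/n\}\quad\text{for every }\lambda>0.\tag{5}$$
As $\lambda_1(L_\rho)\ge a_0$, this gives $\Delta_n(\rho)\gtrsim1/n$. Part (i) of the next theorem is the classical optimality of truncated series [10].

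**Theorem 4.2.** The following hold for all $n$, $d$, $\rho$, $f_\star\in\mathcal B$ and $u\ge1$, with constants depending only on $\kappa$ and $\sigma$.

(i) $\mathcal M_n(\rho)\asymp\Delta_n(\rho)$.

(ii) With probability at least $1-2e^{-u}$, $\ \|\hat f-f_\star\|^2_{L^2(\rho)}\le C(\Delta_n(\rho)+\Delta_n(\hat\rho)+u/n)$.

(iii) With probability at least $1-e^{-u}$, $\ \Delta_n(\hat\rho)\le4\Delta_n(\rho)+\kappa(\log(3n)+u)/n$.

**Theorem 4.3** (Upper bound on the spectrum). For any designs $\rho,\nu$, any integer $\ell\ge1$ and any $\lambda\ge12\kappa\|L_{\ell,\nu}\|$,
$$N_\rho(\lambda)\le N(L_{<\ell,\nu},\lambda/6)+18\kappa\ell\,W_2(\rho,\nu)^2/\lambda .$$

**Theorem 4.4** (Lower bound on the spectrum). Fix $\delta\in(0,1]$ and $(k,j)\in\mathcal I$. For large $d$, if $w(\rho)^2\le2-2\delta$, then $N_\rho(c\,d^{-(k+j)/2})\ge c\,d^j$.

**Theorem 4.5** (Log-concave designs). Fix $M>0$. Under Assumption 3, for large $d$ and all $\lambda\ge Cd^{-M}$,
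$$c\,N_\Sigma(C\lambda)\le N_\rho(\lambda)\le C\,N_\Sigma(c\lambda).$$

Theorem 4.5 uses the recently proved Kannan–Lovász–Simonovits conjecture [14, 15]. It states that every isotropic log-concave vector $Z$ and every locally Lipschitz, square-integrable $g$ satisfy
$$\operatorname{Var}g(Z)\le C_P\,\mathbb E|\nabla g(Z)|^2\tag{6}$$
with a universal constant $C_P$. For Gaussian $Z$ this is classical. Theorems 3.1, 3.3 and 3.4 do not use (6).

## 5 Interpretation and comparison with early stopping

Gradient flow at time $t$ and ridge regression with penalty $1/t$ both have the form
$$f_t=g_t(\hat T)\,\frac1n\sum_iy_iK_{x_i},\qquad \frac{t}{1+tz}\le g_t(z)\le t .\tag{7}$$
Their filters are $g_t(z)=(1-e^{-tz})/z$ and $g_t(z)=t/(1+tz)$. For either method, define the oracle risk
$$\mathcal G_n(\rho)=\sup_{f_\star\in\mathcal B}\mathbb E\,\inf_{t\ge0}\mathbb E\big[\|f_t-f_\star\|^2_{L^2(\rho)}\,\big|\,x_1,\dots,x_n\big].$$
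This is a lower bound for every choice of $t$ based on the inputs, on $\rho$ and on $f_\star$. It includes the stopping rule of [1]. It does not cover rules that use the observed responses.

**Proposition 5.1.** Suppose that $L_\rho$ has an eigenvalue $\lambda\ge C/n$ such that
$$H:=\sum_{j:\,\lambda_j(L_\rho)\le\lambda}\lambda_j(L_\rho)^2\ \ge\ n\lambda^3 .$$
Then $\mathcal G_n(\rho)\ge c\lambda$.

To fit the eigenvalue $\lambda$, the flow must run for time about $1/\lambda$. By then the smaller eigenvalues have collected a variance of order $H/(n\lambda^2)$. The same variance term drives the saturation effect in [3, 4]. The uniform design escapes this conflict because of the wide gaps in its spectrum, and a single eigenvalue inside a gap is enough to create it.

**Theorem 5.2.** Let the kernel be complete.

(i) Let $2p+\frac12<\gamma<2p+2$. Take $\rho=(1-\varepsilon)\tau+\varepsilon\delta_z$, where $\delta_z$ is a point mass and $\varepsilon=c_0(nd^{p+1})^{-1/3}$ for a small enough constant $c_0$. For large $d$, $\mathcal M_n(\rho)\asymp r_n$ and $\mathcal G_n(\rho)\gtrsim\varepsilon$. Moreover $\varepsilon$ exceeds $r_n+w(\rho)/\sqrt n$ by a positive power of $d$.

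(ii) In Theorem 3.6(ii), let $\beta<\frac12$ and $2p+1-\beta<\gamma<2p+2$. Then
$$\mathcal G_n(\rho)\ge d^{-z_1-o(1)},\qquad z_1=\max\{p+1-\beta,\ (\gamma+p+1)/3\}<\zeta_\beta .$$

Part (ii) includes normalized Gaussian inputs with an arbitrarily small power-law exponent $\beta>0$.

## 6 Conclusion and future work

The rate found in [1] is a lower bound for all spread designs. Moving the design a Wasserstein distance $\omega$ from the uniform law costs order $\omega/\sqrt n$ in the worst case. A data-driven spectral truncation attains this bound, whereas early stopping need not.

We have treated the RKHS ball and a fixed noise level, up to constant factors. Other source conditions, and the exact constant in front of $\omega/\sqrt n$, remain to be determined.

# Supplement

## A Proofs of the results in Section 3

These proofs use Section 4, which is proved independently in Appendix B.

### A.1 Proof of Theorem 3.1

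Apply Theorem 4.4 to a maximizing pair in (2). By (5), $\Delta_n(\rho)\gtrsim r_n$. Theorem 4.2(i) finishes the proof. ∎

### A.2 Proof of Proposition 3.2

The first claim is a Sudakov minoration for couplings; see [16] for sharp results of this type. By Kantorovich duality, the maximum of $\mathbb E\langle x,v\rangle$ over couplings of $\rho'$ and $\tau$ equals
$$\inf_\psi\ \mathbb E_{v\sim\tau}\max_{x\in\mathbb S^d}\{\langle x,v\rangle-\psi(x)\},$$
where $\psi$ ranges over 1-Lipschitz functions with $\int\psi\,d\rho'=0$.

Fix $b\in(0,1)$. Since $\psi\ge-2$, the set $S=\{\psi\le b\}$ has $\rho'(S)\ge b/3$. A maximal $\eta$-separated subset of $S$ therefore has at least $be^{\eta d}/3$ points.

Sudakov's inequality [17, Section 7.4] states that $m$ points that are $\eta$-separated have Gaussian width at least $c\eta\sqrt{\log m}$. Hence $\mathbb E\max_{x\in S}\langle x,v\rangle\ge c_*\eta^{3/2}$ for large $d$, with $c_*\in(0,1)$ universal. For $b=c_*\eta^{3/2}/2$, the infimum above is at least $b$. Couple the remaining part $\rho-\eta\rho'$ independently of $v$. This contributes zero correlation, so the claim holds with $\delta=\eta b$.

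Conversely, suppose $\mathbb E\langle x,v\rangle\ge\delta$. The event $\{\langle x,v\rangle\ge\delta/2\}$ has probability at least $\delta/2$. Let $\rho'$ be the law of $x$ given this event. On the event, $|x-z|\le\delta/4$ implies $\langle z,v\rangle\ge\delta/4$. So $\rho'$ gives the ball of radius $\delta/4$ around $z$ mass at most $(2/\delta)e^{-D\delta^2/32}$. This is at most $e^{-d\delta^2/64}$ for large $d$. ∎

### A.3 Proof of Theorem 3.3

Write $w=w(\rho)$ and take $\ell=\lceil2\gamma\rceil$, so that $\|L_{\ell,\tau}\|\lesssim d^{-\gamma}\le r_n$. By Lemma 2.1, $L_{<\ell,\tau}$ is a sum of boundedly many multiples of projections, one for each $(k,j)\in\mathcal I$ with $k<\ell$. By (2), each has either norm $O(r_n)$ or rank $O(nr_n)$. Thus $N(L_{<\ell,\tau},Cr_n)\le Cnr_n$.

Apply Theorem 4.3 with $\nu=\tau$ and $\lambda=C'r_n+w/\sqrt n$, for a large constant $C'$. It gives
$$\Delta_n(\rho)\lesssim r_n+w/\sqrt n.\tag{8}$$
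By Theorem 4.2(ii), it remains to show that $\Delta_n(\hat\rho)\lesssim r_n+w/\sqrt n+u/n$ with probability at least $1-3e^{-u}$.

*The case $\gamma>1$.* The pair $(1,1)$ gives $r_n\ge\min\{d^{-1},d^{1-\gamma}\}\gtrsim\log(3n)/n$. Theorem 4.2(iii) and (8) suffice.

*The case $\gamma\le1$.* Enlarge the probability space so that the pairs $(x_i,v_i)$ are i.i.d. from an optimal coupling of $\rho$ and $\tau$. Let $\hat\tau$ be the empirical measure of the $v_i$. The variables $|x_i-v_i|^2$ lie in $[0,4]$, and $e^t\le1+2t$ on $[0,1]$. Chernoff's bound gives, with probability at least $1-e^{-u}$,
$$W_2(\hat\rho,\hat\tau)^2\le\hat w^2:=\frac1n\sum_i|x_i-v_i|^2\le2w^2+\frac{4u}n .$$

The vectors $\sqrt D\,v_i$ are isotropic with universally bounded sub-Gaussian norm. By [17, Theorem 4.6.1], with probability at least $1-2e^{-u}$,
$$\|L_{1,\hat\tau}\|=\Big\|\frac1n\sum_iv_iv_i^\top\Big\|\le\frac{C(n+D+u)}{nD}\le\frac{Cu}n .$$
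Now apply Theorem 4.3 to $\hat\rho$ and $\hat\tau$, with $\ell=1$ and $\lambda=C'u/n+\hat w/\sqrt n$. Since $L_{<1,\hat\tau}$ has rank one, $N_{\hat\rho}(\lambda)\le1+18\kappa\hat w\sqrt n$. Hence $\Delta_n(\hat\rho)\lesssim u/n+w/\sqrt n$.

The bound in expectation follows by integrating over $u$, because $r_n\gtrsim1/n$. ∎

### A.4 Proof of Theorem 3.4

The first quantity is at most the second. The sphere satisfies the transport inequality $w(\rho)^2\le2\,\mathrm{KL}(\rho\|\tau)/(d-1)$ [18]. So $w(\rho)\le2\omega$ on both classes, and Theorem 3.3 gives the upper bound.

For the lower bound we construct one design that lies in both classes. If $\omega\le n^{-1/2}$, take $\rho=\tau$ and use Theorem 3.1. Otherwise put $m=\lceil\omega\sqrt n\rceil$ and $\varepsilon=\omega^2/4$.

Choose $z_1,\dots,z_m\in\mathbb S^d$ with $|\langle z_i,z_j\rangle|\le d^{-1/4}$ for $i\ne j$. Independent uniform points have this property with probability at least $1-m^2e^{-\sqrt d/2}>0$. Let $\tau_i$ be uniform on the cap $\{\langle x,z_i\rangle\ge1/2\}$, and set
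$$\rho=(1-\varepsilon)\tau+\frac\varepsilon m\sum_{i=1}^m\tau_i .$$
Leaving the first component in place shows that $w(\rho)^2\le2\varepsilon\le\min\{\omega^2,1\}$. The caps are balls of radius 1, and $3^D$ such balls cover the sphere, so each has $\tau$-measure at least $3^{-D}$. By convexity, $\mathrm{KL}(\rho\|\tau)\le\varepsilon D\log3\le d\omega^2$. Theorem 3.1 with $\delta=1/2$ gives $\mathcal M_n(\rho)\gtrsim r_n$.

Fix $k>2\gamma$ with $a_k>0$, so that $md^{-k/4}\to0$ uniformly in $\omega$. Let $B_{ij}=\mathbb E_{x\sim\tau_i}\langle x,z_j\rangle^k$. Then $B_{ii}\ge2^{-k}$. Under $\tau_i$ we can write $x=tz_i+\sqrt{1-t^2}\,v$, with $v$ uniform on the unit sphere of $z_i^\perp$. For $j\ne i$ this gives
$$|B_{ij}|\le\mathbb E(d^{-1/4}+|\langle v,z_j\rangle|)^k\le Cd^{-k/4}.$$

For $\xi\in\mathbb R^m$, put $F=\sum_i\xi_iz_i^{\otimes k}$. For large $d$ we have $|F|^2\le2|\xi|^2$ and $|B\xi|\ge2^{-k-1}|\xi|$. Jensen's inequality on each cap gives
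$$\langle F,T_{k,\rho}F\rangle\ge\frac\varepsilon m|B\xi|^2\ge4^{-k-1}\frac{\varepsilon}{m}|\xi|^2 .$$
Since $L_\rho\succeq a_kL_{k,\rho}$, we get $N_\rho(c\varepsilon/m)\ge m$. By (5) and Theorem 4.2(i),
$$\mathcal M_n(\rho)\gtrsim\min\{\omega^2/m,\ m/n\}\gtrsim\omega/\sqrt n.\qquad∎$$

### A.5 Proof of Theorem 3.6

Both $\Delta_n(\rho)$ and the infimum in the theorem are $\gtrsim1/n$. Restricting them to $\lambda\ge1/n$ therefore changes them only by constant factors. Theorem 4.5 with $M=\gamma+1$ shows that they are comparable. Theorem 4.2 then gives both general claims.

(i) If $s^\alpha>(A/d)^{p+1}$, then $|\alpha|\le p$. Hence the infimum is $\lesssim d^{-p-1}+d^p/n\asymp r_n$. Conversely, at least $d/(2A)$ of the $s_i$ exceed $1/(2D)$. So $N_\Sigma(cd^{-k})\gtrsim d^k$ for $k=p,p+1$, and the argument for (5) gives the lower bound $r_n$.

(ii) Here $s_i\asymp d^{\beta-1}i^{-\beta}$. For fixed $a>0$, the number of $j$-tuples in $\{1,\dots,D\}^j$ with product at most $d^a$ is $d^{\min\{a,j\}+o(1)}$. For the lower bound, restrict each entry to be at most $d^{a/j}$. For the upper bound, use $\min\{D^j,\ d^a(\sum_{i\le D}1/i)^j\}$.

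For $|\alpha|=j$, the condition $s^\alpha>d^{-z}$ bounds the product of the indices by a constant multiple of $d^{\,j-(j-z)/\beta}$. Sum over the boundedly many relevant $j$ and apply Theorem 4.5. For every fixed $z>0$,
$$N_\rho(d^{-z})=d^{e(z)+o(1)},\qquad e(z)=\max\Big\{k,\ k+1-\frac{k+1-z}\beta\Big\}\quad\text{for }z\in[k,k+1],\tag{9}$$
where $k\ge0$ is an integer. Constant factors in the threshold do not matter, because $e$ is continuous.

The function $z+e(z)$ increases from $2p$ to $2p+2$ on $[p,p+1]$, and it equals $\gamma$ at $z=\zeta_\beta$. Take $\lambda=d^{-\zeta_\beta}$ in Definition 4.1 and in (5). ∎

## B Proofs of the theorems in Section 4

### B.1 Proof of Theorem 4.2

Let $e_j$ be orthonormal eigenvectors of $T$ with eigenvalues $\lambda_j>0$. The functions $\phi_j=e_j/\sqrt{\lambda_j}$ are orthonormal in $L^2(\rho)$. Write $\Delta=\Delta_n(\rho)$.

**(i)** For any $\lambda$, estimate the first $N_\rho(\lambda)$ coefficients of $f_\star$ by $\frac1n\sum_iy_i\phi_j(x_i)$, and the others by zero. Since $f_\star^2\le\kappa$, each estimate has variance at most $(\kappa+\sigma^2)/n$. The squared bias is at most $\lambda$. This proves the upper bound.

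For the lower bound we use Assouad's argument, as in [1]. Take $\lambda=\Delta/2$, so that $m=N_\rho(\lambda)\ge n\Delta/2$. Let $a^2=\min\{\lambda/m,\sigma^2/(16n)\}$. The functions $a\sum_{j\le m}\pm\phi_j$ lie in $\mathcal B$.

Changing one sign gives Kullback–Leibler divergence $2na^2/\sigma^2\le1/8$, and hence total variation at most $1/4$. Under uniformly random signs, any estimator gets each sign wrong with probability at least $3/8$, at a cost of at least $a^2$. Thus $\mathcal M_n(\rho)\ge\frac38ma^2\gtrsim\Delta$.

For the remaining parts, fix $\lambda$ such that $m=N_\rho(\lambda)$ satisfies $\lambda+m/n\le2\Delta$. Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_m$.

**(ii)** *Step 1: the error on the sample.* For $t<\hat m/n$ we have $N_{\hat\rho}(t)\ge\hat m$. Hence $\hat m/n\le\Delta_n(\hat\rho)$.

Let $f_0\in\mathcal B\cap\hat V$ be the $\mathcal H$-orthogonal projection of $f_\star$ onto $\hat V$. Then $f_\star-f_0$ is also orthogonal to $\hat V$ in $L^2(\hat\rho)$, and
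$$\|f_\star-f_0\|_n^2\le\hat\lambda_{\hat m+1}<(\hat m+1)/n.$$
The unconstrained least squares fit in $\hat V$ is $f_0+\xi$, where $n\|\xi\|_n^2/\sigma^2$ is $\chi^2_{\hat m}$ given the inputs. The estimator $\hat f$ is the $\|\cdot\|_n$-projection of this fit onto a convex set containing $f_0$. So $\|\hat f-f_0\|_n\le\|\xi\|_n$. The chi-square tail bound gives, with probability at least $1-e^{-u}$,
$$\|\hat f-f_\star\|_n^2\le\frac{\hat m+1+\sigma^2(2\hat m+3u)}n\lesssim\Delta_n(\hat\rho)+\frac un.\tag{10}$$

*Step 2: a concentration bound.* Put $\mu=64\kappa(m+u)/n$ and $R=(T+\mu)^{-1/2}P$. Then $R(\hat T-T)$ is a centered average of copies of $W=(RK_x)\otimes K_x$. Since $RTR\preceq P$,
$$\|W\|_{\rm HS}\le\frac\kappa{\sqrt\mu},\qquad\mathbb E\|W\|_{\rm HS}^2\le\kappa m,\qquad\mathbb E\langle A,W\rangle_{\rm HS}^2\le\kappa\operatorname{tr}(A^*RTRA)\le\kappa\|A\|_{\rm HS}^2 .$$

Bousquet's inequality [19] applies to the supremum $Y$ of the empirical means of a countable family of centered functions, bounded by $b$ and with variance at most $v$. It gives
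$$Y\le2\,\mathbb EY+\sqrt{2vu/n}+4bu/(3n)$$
with probability at least $1-e^{-u}$. Apply it to a countable dense subset of the Hilbert–Schmidt unit ball. With that probability,
$$\|R(\hat T-T)\|_{\rm HS}\le2\sqrt{\frac{\kappa m}n}+\sqrt{\frac{2\kappa u}n}+\frac{3\kappa u}{n\sqrt\mu}\le\frac{\sqrt\mu}2.\tag{11}$$

*Step 3: from the sample to the population.* Assume (11). Let $g\in\mathcal B$, $h=Pg$ and $\Lambda=\|h\|^2_{L^2(\rho)}+\mu$. For $g'\in\{g,h\}$,
$$|\langle h,(\hat T-T)g'\rangle_{\mathcal H}|=|\langle(T+\mu)^{1/2}h,\ R(\hat T-T)g'\rangle_{\mathcal H}|\le\tfrac12\sqrt{\Lambda\mu}\le\Lambda/2.$$
Taking $g'=h$ gives $\|h\|_n^2\le3\Lambda/2$. Taking $g'=g$ then gives
$$\|h\|_{L^2(\rho)}^2=\langle h,Tg\rangle_{\mathcal H}\le\|h\|_n\|g\|_n+\tfrac12\Lambda\le\tfrac32\|g\|_n^2+\tfrac34\Lambda .$$
Therefore $\|h\|^2_{L^2(\rho)}\le6\|g\|_n^2+3\mu$, and
$$\|g\|^2_{L^2(\rho)}\le6\|g\|_n^2+3\mu+\lambda\quad\text{for all }g\in\mathcal B.$$
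Take $g=(\hat f-f_\star)/2$ and use (10).

**(iii)** Let $Q=I-P$, $Y_i=(QK_{x_i})\otimes(QK_{x_i})/\kappa$ and $S=\sum_iY_i$. Then $0\preceq Y_i\preceq I$, $\operatorname{tr}\mathbb EY_i\le1$ and $\|\mathbb EY_i\|\le\lambda/\kappa$. In particular $\log\mathbb Ee^{Y_i}\preceq2\,\mathbb EY_i$.

The matrix Laplace bound [20, Lemma 3.4] states that $\mathbb E\operatorname{tr}e^S\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Y_i})$. Together with $e^t-1\le te^t$, it yields
$$\mathbb Ee^{\|S\|}-1\le\operatorname{tr}\big(e^{2n\mathbb EY_1}-I\big)\le2n\,e^{2n\lambda/\kappa}.$$
We apply this first to finite-rank compressions, and pass to $S$ by monotone convergence. By Markov's inequality, with probability at least $1-e^{-u}$,
$$\hat\lambda_{m+1}\le\|Q\hat TQ\|\le2\lambda+\kappa(\log(3n)+u)/n.$$
Use the right-hand side as the threshold in the definition of $\Delta_n(\hat\rho)$. ∎

### B.2 Proof of Theorem 4.3

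For a positive operator $A$, let $S_m(A)$ be the sum of its $m$ largest eigenvalues. By Ky Fan's principle,
$$S_m(A)=\max\{\operatorname{tr}(PA):0\preceq P\preceq I,\ \operatorname{tr}P\le m\}.$$
The next lemma is an operator form of the majorization theorem for Schur products [21]. It is the reason no smoothness of the kernel is needed.

**Lemma B.1.** For every design, $S_m(L_{k+1,\rho})\le S_m(L_{k,\rho})$. Consequently $S_m(L_{\ge\ell,\rho})\le\kappa\,S_m(L_{\ell,\rho})$.

*Proof.* Let $Q_i$ be multiplication by the $i$th coordinate on $L^2(\rho)$. Then $\sum_iQ_i^2=I$ and $L_{k+1,\rho}=\sum_iQ_iL_{k,\rho}Q_i$. If $P$ is admissible in Ky Fan's principle, so is $P'=\sum_iQ_iPQ_i$, and $\operatorname{tr}(PL_{k+1,\rho})=\operatorname{tr}(P'L_{k,\rho})$. The second claim follows from the subadditivity of $S_m$. ∎

Let $(x,v)$ be an optimal coupling of $\rho$ and $\nu$, and write $w=W_2(\rho,\nu)$. Since $1-t^k\le k(1-t)$ on $[-1,1]$,
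$$\mathbb E|x^{\otimes k}-v^{\otimes k}|^2=2\,\mathbb E(1-\langle x,v\rangle^k)\le kw^2.$$
For any feature map $\psi$,
$$\mathbb E\,\psi(x)\psi(x)^\top\preceq2\,\mathbb E\,\psi(v)\psi(v)^\top+2E,\qquad E=\mathbb E(\psi(x)-\psi(v))(\psi(x)-\psi(v))^\top.\tag{12}$$

First take $\psi(x)=(\sqrt{a_k}\,x^{\otimes k})_{k<\ell}$. Then $\operatorname{tr}E\le\kappa\ell w^2$, and (1) gives
$$N(L_{<\ell,\rho},2\lambda/3)\le N(L_{<\ell,\nu},\lambda/6)+6\kappa\ell w^2/\lambda .$$

Next let $m=N(L_{\ge\ell,\rho},\lambda/3)$. Lemma B.1 and (12) with $\psi(x)=x^{\otimes\ell}$ give
$$\frac{m\lambda}3\le\kappa S_m(L_{\ell,\rho})\le2\kappa m\|L_{\ell,\nu}\|+2\kappa\ell w^2\le\frac{m\lambda}6+2\kappa\ell w^2 .$$
So $m\le12\kappa\ell w^2/\lambda$. Add the two counts by (1). ∎

### B.3 Proof of Theorem 4.4

We first show that $N(L_{j,\rho},cd^{-j})\ge cd^j$. This is immediate for $j=0$, so let $j\ge1$.

Couple $x\sim\rho$ and $v\sim\tau$ so that $\mathbb E\langle x,v\rangle\ge\delta$. Let $P$ be the spectral projection of $T_{j,\rho}$ onto the eigenvalues larger than $\delta^{2j}/(4D^j)$, and let $m$ be its rank. The tensor space has dimension $D^j$, so $\mathbb E|(I-P)x^{\otimes j}|^2\le\delta^{2j}/4$. By Jensen's inequality,
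$$\delta^j\le\mathbb E|\langle x^{\otimes j},v^{\otimes j}\rangle|\le\mathbb E|Pv^{\otimes j}|+\mathbb E|(I-P)x^{\otimes j}|\le\sqrt{\operatorname{tr}(PT_{j,\tau})}+\frac{\delta^j}2 .$$

By Lemma 2.1, the degree-$j$ block of $T_{j,\tau}$ has norm $O(d^{-j})$. Each other block has degree $i\le j-2$ and trace $O(d^{\,i-(i+j)/2})=O(1/d)$. Hence
$$\delta^{2j}/4\le\operatorname{tr}(PT_{j,\tau})\le C(md^{-j}+d^{-1}),$$
and $m\ge cd^j$ for large $d$.

The kernel
$$\langle x,x'\rangle^2-1/D=\langle xx^\top-I/D,\ x'x'^\top-I/D\rangle$$
is positive semidefinite. Multiplying it by $\langle x,x'\rangle^i$ shows that $L_{i+2,\rho}\succeq L_{i,\rho}/D$. Therefore $L_\rho\succeq a_kD^{-(k-j)/2}L_{j,\rho}$, and the theorem follows. ∎

### B.4 Proof of Theorem 4.5

Rotate so that $\Sigma$ is diagonal, put $Z=\Sigma^{-1/2}V$, and fix an integer $\ell>2M/\theta$. For counting functions, write $N_1\approx N_2$ if $N_1(\lambda)\le CN_2(\lambda/C)$ and $N_2(\lambda)\le CN_1(\lambda/C)$ for all $\lambda\ge Cd^{-M}$. This relation is transitive.

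*Step 1: reduction to a polynomial kernel.* Inequality (6) implies
$$\mathbb P(|g(Z)-\mathbb Eg(Z)|>t)\le Ce^{-ct}$$
for 1-Lipschitz $g$ [22, Section 3.1]. The norm $|V|$ is a $\sqrt{s_1}$-Lipschitz function of $Z$, and $\mathbb E|V|^2=1$. Hence $\mathbb E|V|^{2\ell}\le C$, and
$$\epsilon_d:=\mathbb E\big[(1+|V|^{2\ell})\mathbf 1\{|V|\notin[\tfrac12,2]\}\big]=o(d^{-M}).$$
Let $T_{k,V}=\mathbb E\,V^{\otimes k}(V^{\otimes k})^\top$. For $k\le\ell$,
$$T_{k,\rho}\preceq4^kT_{k,V}+\epsilon_dI,\qquad T_{k,V}\preceq4^kT_{k,\rho}+\epsilon_dI .$$

Let $V'$ be an independent copy of $V$. Given $V'$, the variable $\langle V,V'\rangle$ is centered and $\sqrt{s_1}|V'|$-Lipschitz in $Z$. So
$$\|T_{\ell,V}\|_{\rm HS}^2=\mathbb E\langle V,V'\rangle^{2\ell}\le Cs_1^\ell=o(d^{-2M}).$$
Lemma B.1 with $m=1$ now gives $\|L_{\ge\ell,\rho}\|=o(d^{-M})$.

Let $L$ be the integral operator of $\sum_{k\le\ell}\langle v,v'\rangle^k$ under the law of $V$. Since $a_0,\dots,a_\ell>0$, monotonicity and (1) give
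$$N_\rho\approx\sum_{k\le\ell}N(T_{k,\rho},\cdot)\approx\sum_{k\le\ell}N(T_{k,V},\cdot)\approx N(L,\cdot).$$

*Step 2: a factorization.* Let $\mathcal P$ be the space of polynomials $f(v)=\sum_{k\le\ell}\langle F_k,v^{\otimes k}\rangle$ with symmetric tensors $F_k$, normed by $\|f\|^2=\sum_k|F_k|^2$. The map $J:f\mapsto f(V)$ into $L^2$ satisfies $JJ^*=L$.

Define $Gf=(\mathbb E\,\partial^\alpha f(V))_{|\alpha|\le\ell}$. With brackets denoting contraction,
$$\frac1{j!}\mathbb E\nabla^jf(V)=F_j+\sum_{k>j}\binom kjF_k\big[\mathbb EV^{\otimes(k-j)}\big].$$
Since $|\mathbb EV^{\otimes i}|\le\mathbb E|V|^i\le C$, the right-hand side is the identity plus a bounded operator whose $(\ell+1)$th power vanishes. The norm of the family of left-hand sides is comparable to $|Gf|$. Hence $\|G\|\le C$ and $\|G^{-1}\|\le C$.

We now use the classical Appell polynomials of $Z$, which also play a central role in [15]. Let $A_\alpha$ be the polynomial with
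$$\mathbb E\,\partial^{\alpha'} A_\alpha(Z)=\mathbf 1\{\alpha'=\alpha\}\quad\text{for all }\alpha'.$$
It is found by solving a triangular system in the span of the monomials $z^{\alpha'}$ with $\alpha'\le\alpha$ coordinatewise. Its coefficient at $z^\alpha$ is $1/\alpha!$. A polynomial is determined by its expected derivatives, so
$$f(V)=\sum_{|\alpha|\le\ell}s^{\alpha/2}(Gf)_\alpha A_\alpha(Z).$$
That is, $J=USG$, where $S=\operatorname{diag}(s^{\alpha/2})$ and $U$ sends the $\alpha$th basis vector to $A_\alpha(Z)$.

*Step 3: the upper bound.* Let $g$ be a polynomial of degree at most $\ell$. Applying (6) repeatedly to $g$ and its derivatives gives
$$\mathbb Eg(Z)^2\le\sum_{j\le\ell}C_P^{\,j}\,|\mathbb E\nabla^jg(Z)|^2\le C\sum_{\alpha}(\mathbb E\,\partial^\alpha g(Z))^2 .$$
Thus $\|U\|\le C$, and $N(L,\lambda)\le N_\Sigma(\lambda/C)$.

*Step 4: the lower bound.* For $\alpha\ne0$, the polynomial $A_\alpha$ involves $r\le\ell$ coordinates of $Z$, which form an isotropic log-concave vector. The density of such a vector is at least $2^{-8r}$ on the centered ball of radius $1/9$ [23, Theorem 5.14]. All norms on polynomials of degree at most $\ell$ in $r$ variables are equivalent, and $A_\alpha$ has a coefficient $1/\alpha!$. Hence $\mathbb EA_\alpha(Z)^2\ge c$. This also holds for $A_0=1$.

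Let $\lambda\ge d^{-M}$ and $\mathcal A=\{\alpha:s^\alpha>\lambda\}$. Every element of $\mathcal A$ has $|\alpha|\le\ell$. The Gram matrix of $(A_\alpha(Z))_{\alpha\in\mathcal A}$ has trace at least $c|\mathcal A|$ and norm at most $C$. So it has at least $c|\mathcal A|/(2C)$ eigenvalues larger than $c/2$.

Let $\mathcal E\subset\mathbb R^{\mathcal A}$ be the span of the corresponding eigenvectors. If $SGf\in\mathcal E$, then $Gf$ is supported on $\mathcal A$, and
$$\|Jf\|^2\ge\tfrac c2|SGf|^2\ge\tfrac c2\lambda|Gf|^2\gtrsim\lambda\|f\|^2 .$$
Thus $N(L,c'\lambda)\gtrsim N_\Sigma(\lambda)$ for a constant $c'>0$. Together with Steps 1 and 3, this proves $N_\rho\approx N_\Sigma$. ∎

## C Proofs of the results in Section 5

### C.1 Proof of Proposition 5.1

Let $f_\star$ be a unit eigenvector of $T$ for the eigenvalue $\lambda$, and let $T'=T\mathbf 1\{T\le\lambda\}$. The conditional risk of (7) is
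$$\big\|T^{1/2}(I-\hat Tg_t(\hat T))f_\star\big\|_{\mathcal H}^2+\frac{\sigma^2}n\operatorname{tr}\big(T\hat Tg_t(\hat T)^2\big).\tag{13}$$
Each of the following events has probability at least $7/8$:
$$\|f_\star\|_n^2\le8\lambda,\qquad\operatorname{tr}(T'\hat T^2)\le16\lambda H,\qquad\operatorname{tr}(T'\hat T)\ge H/2 .$$
The first two follow from Markov's inequality, using $\mathbb E\hat T^2\preceq T^2+\kappa T/n$ and $\lambda\ge\kappa/n$. For the third, $\operatorname{tr}(T'\hat T)$ is an average of independent variables in $[0,\kappa\lambda]$ with mean $H$. Chebyshev's inequality bounds the failure probability by $4\kappa\lambda/(nH)\le4\kappa/(n\lambda)^2\le1/8$.

Work on the intersection of these events, and put $t_0=1/(128\lambda)$. If $t\le t_0$, the first term of (13) is at least
$$\lambda\,\langle f_\star,(I-\hat Tg_t(\hat T))f_\star\rangle_{\mathcal H}^2\ge\lambda(1-8t_0\lambda)^2\ge\lambda/2.$$
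If $t\ge t_0$, then $g_t(z)^2\ge t_0^2/(1+t_0z)^2\ge t_0^2(1-2t_0z)$. The second term of (13) is then at least
$$\frac{\sigma^2t_0^2}n\big[\operatorname{tr}(T'\hat T)-2t_0\operatorname{tr}(T'\hat T^2)\big]\ge\frac{\sigma^2t_0^2H}{4n}\ge2^{-16}\sigma^2\lambda .$$
The intersection has probability at least $5/8$, so $\mathcal G_n(\rho)\ge c\lambda$. ∎

### C.2 Proof of Theorem 5.2

Write $q=p+1$.

**(i)** In the stated range of $\gamma$, $\varepsilon$ is polynomially smaller than $d^{-p}$ and polynomially larger than each of $d^{-q}$, $d^{p-\gamma}$ and $1/n$. Since $w(\rho)^2\le2\varepsilon$, this proves the last assertion.

Let $T_\tau$ be the operator $T$ for the uniform design. Then $T=(1-\varepsilon)T_\tau+\varepsilon K_z\otimes K_z$, so $N_\rho\le N_\tau+1$. Inequality (8) for $\tau$, together with Theorems 3.1 and 4.2(i), gives $\mathcal M_n(\rho)\asymp r_n$.

Let $\mu_j$ be the eigenvalue of $T_\tau$ on harmonics of degree $j$. Lemma 2.1 gives $\mu_j\gtrsim d^{-j}$ for $j\le q$. Combined with Lemma B.1 for $\ell=2q$, it also gives $\sup_{j\ge q}\mu_j\lesssim d^{-q}$.

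Let $\mathcal V$ be the space of harmonics of degree at most $p$, let $m=\dim\mathcal V$, and put $\lambda=\lambda_{m+1}(T)$. Weyl's inequality gives $\lambda\le Cd^{-q}+\kappa\varepsilon\le2\kappa\varepsilon$.

For the reverse bound, let $h$ be the degree-$q$ component of $K_z$, normalized in $\mathcal H$. By the addition formula, $h(z)^2$ equals $\mu_q$ times the dimension of the degree-$q$ harmonics, so $h(z)^2\ge c$. For $f=v+ah$ with $v\in\mathcal V$ and $a\in\mathbb R$,
$$\|f\|_{L^2(\rho)}^2\ge cd^{-p}\|v\|_{\mathcal H}^2+\varepsilon\big(\tfrac12a^2h(z)^2-\kappa\|v\|_{\mathcal H}^2\big)\gtrsim\varepsilon\|f\|_{\mathcal H}^2 .$$
Hence $\lambda\asymp\varepsilon$.

Since $T\succeq T_\tau/2$, at least $cd^q$ eigenvalues of $T$ lie in $[cd^{-q},\lambda]$. So $H\ge c'd^{-q}$, with $c'$ independent of $c_0$. For small $c_0$ we have $n\lambda^3\le(2\kappa c_0)^3d^{-q}\le H$, and Proposition 5.1 applies.

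**(ii)** In the stated range,
$$\zeta_\beta=q-\tfrac\beta{1+\beta}(2q-\gamma)\in(q-\beta,q).$$
This exceeds $(\gamma+q)/3=q-\frac13(2q-\gamma)$ because $\beta<1/2$. So $z_1<\zeta_\beta$.

Fix $z_1<z<z'<\zeta_\beta$. The function $e$ in (9) is strictly increasing on $[q-\beta,q]$. For large $d$, there is therefore an eigenvalue $\lambda\in(d^{-z'},d^{-z}]$. Since $z'<\zeta_\beta\le\gamma$, we have $n\lambda\to\infty$.

By (9), $N_\rho(d^{-q})=d^{q+o(1)}$, while $N_\rho(\lambda)\le\kappa d^{z'}$ by (1). So $d^{q+o(1)}$ eigenvalues lie in $(d^{-q},\lambda]$, and $H\ge d^{-q-o(1)}$. On the other hand, $n\lambda^3\lesssim d^{\gamma-3z}$ with $\gamma-3z<-q$.

Proposition 5.1 gives $\mathcal G_n(\rho)\gtrsim d^{-z'}$. Since $z'$ can be taken arbitrarily close to $z_1$, the proof is complete. ∎
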